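# A SHORT PROOF OF CONVERGENCE FOR A HEAVY PARTICLE WITH FRICTION ON A CONVEX GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a $\mathcal C^2$ convex function on a real Hilbert space $H$, which attains its minimum and whose Hessian is Lipschitz continuous on bounded sets. A particle slides on the graph of $\Phi$ under gravity and viscous friction. Cabot proved that its horizontal position converges weakly to a minimizer, and that its excess energy is integrable and is $o(1/t)$. We deduce the whole of this theorem from one differential inequality, whose coefficients do not depend on $\Phi$. The inequality is obtained in $H\times\mathbf R$, where only the sign of the reaction force matters. No preliminary bound on the trajectory or on $\nabla\Phi$ enters the asymptotic analysis. When $\Phi$ has a strong minimum, the same inequality gives exponential decay with an explicit rate.

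## Introduction

Let $H$ be a real Hilbert space, let $\Phi:H\to\mathbf R$ be of class $\mathcal C^2$, and fix $\gamma>0$ and $g>0$. A unit mass constrained to the graph of $\Phi$, with gravity $g$ and viscous friction $\gamma$, has a horizontal position $x(t)$ governed by

$$(MPM)\qquad \ddot x+\gamma\dot x+\lambda\,\nabla\Phi(x)=0,\qquad \lambda=\frac{g+\langle\nabla^2\Phi(x)\dot x,\dot x\rangle}{1+|\nabla\Phi(x)|^2}.$$

Its mechanical energy is

$$E=\tfrac12\big(|\dot x|^2+\langle\nabla\Phi(x),\dot x\rangle^2\big)+g\,\Phi(x).$$

Replacing $\lambda$ by a positive constant gives the Heavy Ball with Friction system (HBF), studied by Attouch, Goudou and Redont [4]. For a convex potential with minimizers, Alvarez [1] proved that the trajectories of (HBF) converge weakly. The main theorem of Cabot [5, Th. 3.1] establishes this for (MPM), together with decay estimates for $E$.

The proof in [5] is the only one we know for (MPM) in a Hilbert space. It follows Alvarez in differentiating $k=\langle\dot x,x-z\rangle+\frac\gamma2|x-z|^2$, where $z$ is a minimizer, and obtains

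$$\dot k+\frac{g}{1+|\nabla\Phi(x)|^2}\,\big(\Phi(x)-\min\Phi\big)\le|\dot x|^2 .$$

The coefficient degenerates where the graph is steep, so the inequality has to be used twice. Combined with $\dot x\in L^2\cap L^\infty$, it first shows that $k$ converges, hence that $x$ is bounded, hence that $\nabla\Phi(x)$ is bounded. The last bound is then fed back to control the coefficient and the vertical kinetic energy.

Our purpose is to remove these steps. We measure distances from the particle itself, in $H\times\mathbf R$, rather than from its projection on $H$. In that space gravity is a constant force. The reaction is orthogonal to the velocity and, for convex $\Phi$, points to the side of the tangent hyperplane which contains the graph. It can therefore be discarded without being estimated. What remains is a nonnegative function $W_z$ satisfying

$$\dot W_z\le-\gamma\,(E-g\min\Phi).$$

Every assertion of Cabot's theorem follows from this inequality and the monotonicity of $E$. Boundedness of the trajectory comes out only at the end.

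Several ingredients are borrowed. The algebraic form of $W_z$ is standard for (HBF): see Attouch, Boţ, Hulett and Nguyen [2], and Ghadimi, Feyzmahdavian and Johansson [7] in discrete time. A horizontal counterpart, $E+\eta k$, appears in the proof of [5, Th. 3.4]. Treating a reaction through its sign is usual for convex unilateral constraints. The closest works in this respect are those of Attouch, Cabot and Redont [3] and of Cabot and Paoli [6], on damped motion with impacts in finite dimension. As in [5], we pass from integrability to $o(1/t)$ by integrating over $[t/2,t]$, and we conclude with the argument of Opial [8]. Our contribution is to observe that the (HBF) function, once lifted to $H\times\mathbf R$, works for (MPM) with no loss. No result of these papers is assumed below.

Section 1 recovers Newton's law from (MPM), and Section 2 proves global existence (Th. 2.1). Section 3 contains the proof of the main theorem (Th. 3.1) and that of exponential decay at a strong minimum (Th. 3.3). The three theorems of [5] are thus all obtained under their original hypotheses.

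## 1. The mechanical equation

We give $H\times\mathbf R$ its product Hilbert structure, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ in both spaces. Along a solution $x$ of (MPM), set

$$y=\Phi(x),\qquad r=(x,y),\qquad n=(-\nabla\Phi(x),1),\qquad e=(0,1).$$

Thus $E=\frac12|\dot r|^2+gy$. The chain rule gives $\dot y=\langle\nabla\Phi(x),\dot x\rangle$. By (MPM) and the definition of $\lambda$,

$$\ddot y+\gamma\dot y=\langle\nabla^2\Phi(x)\dot x,\dot x\rangle-\lambda|\nabla\Phi(x)|^2=\lambda-g .$$

We have recovered the law of motion from which (MPM) is derived in [5]:

$$\ddot r+\gamma\dot r=\lambda n-ge,\qquad\langle n,\dot r\rangle=0. \tag{1}$$

Taking the scalar product with $\dot r$ gives

$$\dot E=-\gamma|\dot r|^2. \tag{2}$$

## 2. Global existence

The standing hypotheses, which are those of [5], are

$$(\mathcal H)\qquad \Phi\in\mathcal C^2(H),\quad \inf\Phi>-\infty,\quad \nabla^2\Phi\ \text{ Lipschitz continuous on bounded sets.}$$

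Convexity is not required in this section. Only part (i) of the next statement is used later.

**Theorem 2.1** ([5, Th. 2.1]). *Assume $(\mathcal H)$ and $\gamma,g>0$.*

(i) *For each $(x_0,\dot x_0)\in H\times H$, (MPM) has exactly one solution $x\in\mathcal C^2([0,+\infty[;H)$ with $x(0)=x_0$ and $\dot x(0)=\dot x_0$.*

(ii) *The energy is nonincreasing and has a finite limit $E_\infty$, and $\dot x\in L^2\cap L^\infty(0,+\infty;H)$.*

(iii) *If $x$ is bounded, then $\dot x$, $\ddot x$ and $\nabla\Phi(x)$ tend to $0$, and $\Phi(x)$ tends to $E_\infty/g$, as $t\to+\infty$.*

*Proof of (i) and (ii).* By $(\mathcal H)$, both $\nabla^2\Phi$ and $\nabla\Phi$ are bounded and Lipschitz continuous on balls. So (MPM) has the form $\dot Y=F(Y)$ for $Y=(x,\dot x)$, with $F$ bounded and Lipschitz continuous on balls. The Cauchy–Lipschitz theorem gives a unique maximal solution on an interval $[0,T[$. There, by (2),

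$$\tfrac12|\dot x(t)|^2+\gamma\int_0^t|\dot x|^2\,ds\le E(0)-g\inf\Phi. \tag{3}$$

If $T$ were finite, $Y$ and then $\dot Y=F(Y)$ would be bounded. So $Y$ would have a limit at $T$ and could be continued, a contradiction. This proves (i). Part (ii) follows from (2), (3) and $E\ge g\inf\Phi$.

*Proof of (iii).* We use Barbălat's classical observation: if $f$ is $L$-Lipschitz and $\int_0^tf$ converges as $t\to+\infty$, then $f(t)\to0$. Indeed, $|f(t)|\le h^{-1}\big|\int_t^{t+h}f\big|+Lh$ for every $h>0$.

Since $Y$ is bounded, so is $\dot Y=F(Y)$. Hence $Y$ is Lipschitz continuous, and so is $\dot Y=F(Y)$. Taking $f=|\dot x|^2$ gives $\dot x\to0$, and then taking $f=\ddot x$ gives $\ddot x\to0$. The numerator of $\lambda$ tends to $g$ and its denominator is bounded, so (MPM) yields $\nabla\Phi(x)\to0$. Finally $\dot r\to0$, whence $g\Phi(x)\to E_\infty$. $\square$

## 3. Asymptotic behaviour for a convex potential

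### 3.1. Energy estimates and weak convergence

**Theorem 3.1** ([5, Th. 3.1]). *Assume $(\mathcal H)$ and $\gamma,g>0$. Suppose that $\Phi$ is convex and $\operatorname{argmin}\Phi\ne\emptyset$. Then every solution $x$ of (MPM) has the following properties.*

(a) **Decay of the energy.** *The function $E-g\min\Phi$ belongs to $L^1(0,+\infty)$ and, as $t\to+\infty$,*

$$t\,(E(t)-g\min\Phi)\to0,\qquad t\,(\Phi(x(t))-\min\Phi)\to0,\qquad t\,|\dot x(t)|^2\to0 .$$

(b) **Convergence.** *As $t\to+\infty$, $x(t)$ converges weakly to a point of $\operatorname{argmin}\Phi$.*

*Proof of Theorem 3.1.* Adding a constant to $\Phi$ does not change (MPM), so we take $\min\Phi=0$. Then $y\ge0$ and $E\ge0$. Given $z\in\operatorname{argmin}\Phi$, set

$$p=(z,0),\qquad u=\dot r+\gamma(r-p),\qquad W_z=\tfrac12|u|^2+gy+\tfrac12E .$$

**Claim 3.2.** *For all $t\ge0$,*

$$\dot W_z(t)\le-\gamma E(t). \tag{4}$$

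*Proof of Claim 3.2.* Convexity gives $\nabla^2\Phi\ge0$, so $\lambda>0$. Since $\langle n,\dot r\rangle=0$, it also gives

$$\langle n,u\rangle=\gamma\big(\Phi(x)+\langle\nabla\Phi(x),z-x\rangle\big)\le\gamma\,\Phi(z)=0 .$$

By (1), $\dot u=\lambda n-ge$. Therefore

$$\langle\dot u,u\rangle\le-g\langle e,u\rangle=-g\dot y-\gamma gy .$$

Adding $g\dot y+\frac12\dot E$ and using (2), we find $\dot W_z\le-\gamma gy-\frac\gamma2|\dot r|^2=-\gamma E$. $\square$

*Proof of (a).* The function $W_z$ is nonnegative and nonincreasing, so it has a finite limit. Integrating (4) gives $\gamma\int_0^\infty E\le W_z(0)$. As $E$ is nonincreasing,

$$0\le\frac{\gamma t}2\,E(t)\le\gamma\int_{t/2}^tE\,ds\longrightarrow0 .$$

The other two limits follow because $g\Phi(x)$ and $\frac12|\dot x|^2$ lie between $0$ and $E$.

*Proof of (b).* Since $E\to0$, we have $\dot r\to0$ and $y\to0$. Consequently

$$W_z-\tfrac12|u|^2\to0\qquad\text{and}\qquad u-\gamma(x-z,0)=\dot r+\gamma ye\to0 .$$

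Hence $|x(t)-z|$ has a finite limit for every $z\in\operatorname{argmin}\Phi$. In particular, $x$ is bounded.

We finish with Opial's argument. It suffices to show that $x$ has only one weak sequential cluster point as $t\to+\infty$, and that this point is a minimizer. If $t_j\to+\infty$ and $x(t_j)\rightharpoonup a$, then by convexity

$$\Phi(a)\le\Phi(x(t_j))-\langle\nabla\Phi(a),x(t_j)-a\rangle\longrightarrow0,$$

so $a\in\operatorname{argmin}\Phi$. If $a$ and $b$ are two such points, then

$$2\langle x(t),b-a\rangle=|x(t)-a|^2-|x(t)-b|^2+|b|^2-|a|^2$$

has a limit. Evaluating it along the two sequences gives $\langle a,b-a\rangle=\langle b,b-a\rangle$, that is, $a=b$. $\square$

**Remark.** Keep the normalization $\min\Phi=0$. The proof gives the explicit bound

$$t\,E(t)\le\int_0^\infty E\,ds\le\frac{W_z(0)}\gamma .$$

For a particle released from rest at height $y_0=\Phi(x_0)$, we have $W_z(0)=\frac{\gamma^2}2\big(|x_0-z|^2+y_0^2\big)+\frac32gy_0$. Neither the slope nor the curvature of the graph appears.

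By contrast, the constant $C$ in the horizontal inequality $\dot k+CE\le\frac32|\dot x|^2$ of [5, (12)] must depend on the slope. Take $H=\mathbf R$ and $\Phi(x)=cx^2/2$ with $c>0$, and release the particle from rest at height $1$. Then $E(0)=g$ and $\dot k(0)=-2g/(1+2c)$, which forces $C\le2/(1+2c)$.

### 3.2. Exponential decay at a strong minimum

The next statement is [5, Th. 3.4], with an explicit exponent.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, suppose that there are $a\in H$ and $\alpha>0$ such that $\Phi(\xi)-\Phi(a)\ge\alpha|\xi-a|^2$ for all $\xi\in H$. Given a solution $x$ of (MPM), set*

$$K=\frac52+\frac{\gamma^2}g\left(\frac1\alpha+\frac{E(0)-g\min\Phi}g\right),\qquad\delta=\frac\gamma K .$$

*Then there is $C>0$ such that, for all $t\ge0$,*

$$0\le E(t)-g\min\Phi\le C\,\mathrm e^{-\delta t},\qquad|x(t)-a|^2\le\frac C{g\alpha}\,\mathrm e^{-\delta t}.$$

*Proof of Theorem 3.3.* Take $\min\Phi=0$ and $z=a$. We have $|x-a|^2\le y/\alpha$ and $0\le y\le E/g\le E(0)/g$. Therefore

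$$W_a\le|\dot r|^2+\gamma^2\big(|x-a|^2+y^2\big)+gy+\tfrac12E\le KE .$$

By (4), $\dot W_a\le-\delta W_a$, and so

$$g\alpha\,|x(t)-a|^2\le E(t)\le2W_a(t)\le2W_a(0)\,\mathrm e^{-\delta t}.$$

Any positive $C\ge2W_a(0)$ is suitable. $\square$

**Further remark – Potentials without a minimizer.** The proof of Claim 3.2 uses convexity and the normalization $\Phi(z)=0$, but not the minimality of $z$. Let $\Phi$ be convex and satisfy $(\mathcal H)$, with $\operatorname{argmin}\Phi$ possibly empty. Choose any $z\in H$ and normalize so that $\Phi(z)=0$. Since $W_z\ge\frac32g\inf\Phi$, relations (2) and (4) give

$$\gamma t\,E(t)\le W_z(0)-\tfrac32\,g\inf\Phi .$$

Hence $E_\infty\le g\Phi(z)$, an inequality which does not depend on the normalization. As $z$ is arbitrary, $E_\infty=g\inf\Phi$. Thus $\Phi(x(t))\to\inf\Phi$ and $\dot x(t)\to0$, whether or not the trajectory is bounded.
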